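# How Well Must Rectangles Be Approximated to Force a Ramsey Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample space that approximates rectangles accurately enough is certain to contain Ramsey-type graphs. We determine how much accuracy this takes. For $n^{-1+\Omega(1)}\le p\le 1/2$ and $k=o(p^{-1}\log^2 n)$, we show that some random graph of density $p$ has exactly $k$-wise independent edges and yet *always* has an independent set of size $n^{-o(1)}\sqrt{n/p}$. Both the range of $k$ and the exponent of the size are best possible. It follows that error $n^{-\Theta(\log n)}$ is needed even to force a graph with no clique or independent set larger than $n^{0.49}$. For clique number at most a constant $s$, the error needed is $\exp(-n^{\kappa+o(1)})$ with $\kappa=(2s+2)/(s^2+s+2)$, throughout a polynomial range of independence numbers.

**Key words and phrases.** Rectangles, pseudorandomness, limited independence, Ramsey graphs, random graphs, low-degree polynomials, cluster expansion.

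## 1 Introduction

The event that a given set of vertices is a clique, or is independent, is a rectangle in the edge variables. Any sample space that approximates the probabilities of rectangles well enough therefore supports Erdős's union bound, and can be searched for a Ramsey graph. Naor [14] used small sample spaces in the diagonal case. Auer, Long and Srinivasan [3] used approximations of rectangles to handle biased edges, and hence the off-diagonal case.

The union bound calls for a very small error, and so for a very large space. For this reason the search in [3] is run on few vertices and followed by a graph product. We ask whether the small error is really necessary. A better analysis might show that a coarse approximation already contains a fairly good graph, with a guarantee that improves steadily as the error falls. We show that the guarantee instead stalls at the eigenvalue bound until, up to a constant factor in the logarithm of the error, the union bound applies.

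**(a) Independent sets under limited independence.** The closest earlier work is that of Alon and Nussboim [2] on graphs with $k$-wise independent edges. They showed that $k=\Theta(\log n)$ makes the independence number $O(\sqrt{n/p})$ with high probability, and that for constant $p$, $k=\Theta(\log^2 n)$ gives the same value as full independence. In the other direction, they obtained independent sets of size $n^{\Omega(1)}$ for constant $k$, and of size $(\log n)^{1+\Omega(1)}$ for $k=\Theta(\log n/\log\log n)$.

Theorem 1 closes this gap at all densities $n^{-1+\Omega(1)}\le p\le 1/2$. The bound $\sqrt{n/p}$ remains tight, up to a factor $n^{o(1)}$, for every $k=o(p^{-1}\log^2n)$, whereas $k=O(p^{-1}\log^2n)$ suffices to bring it down to $O(p^{-1}\log n)$. At $p=n^{-1/2}$, for instance, $\sqrt n$-wise independence still allows every graph in the support to have an independent set of size $n^{3/4-o(1)}$.

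**(b) Forcing Ramsey-type graphs.** Theorem 11 determines the accuracy at which every approximation must contain a graph with given bounds on its clique and independence numbers, even when the density may be chosen freely. One consequence is that the product step of [3] cannot be replaced by a sharper black-box analysis. It yields graphs with both numbers $2^{O(\sqrt{\log n})}$ at cost $n^{O((\log\log n)^2)}$, while forcing such graphs directly takes error $n^{-\Omega(\log n)}$. Our lower bounds concern what follows from accuracy alone. A particular small sample space may of course contain excellent graphs.

**(c) Polynomial certificates.** Kothari, Vempala, Wein and Xu [12] study polynomials that have mean $0$ and bounded variance on a random graph, and are at least $1$ on every graph with a given property. Using Hopkins [8], they note that degree $o((\log n/\log\log n)^2)$ does not suffice for cliques of size $n^{1/2-\Omega(1)}$ at $p=1/2$; see [11] for sparser graphs and hypergraphs. Corollary 8 gives the optimal order of the degree at all our densities, with no assumption on the variance.

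Such lower bounds come from planted distributions whose low-degree moments are approximately correct, and we need them to be exactly correct. Nagda and Raghavendra [13] perturb the planted clique distribution to reduce the error, but do not remove it. The correction of Alon, Goldreich and Mansour [1] removes the error, but enlarges the support. We instead reweight a planted distribution, of density $L$, by the square of a truncation of the power series $L^{-1/2}$. Most of the work lies in bounding this series, for which we use the cluster expansion of Kotecký and Preiss [10]. The idea of concealing a planted sparse part with a planted dense part is a familiar one; see [12].

## 2 Definitions

Write $\alpha(G)$ for the independence number of $G$, and $G(n,p)$ for the random graph on $[n]$ with independent edges of probability $p$. As in [3], an *$(s,t,n)$-graph* has $n$ vertices, clique number at most $s$ and independence number at most $t$.

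A *$(k,p)$-distribution* is a distribution on graphs on $[n]$ that agrees with $G(n,p)$ on every set of $k$ potential edges. A *rectangle* is an event that prescribes the presence or absence of each edge in some set, of any size. A finite multiset $\mathcal S$ of graphs is an *$\epsilon$-approximation* of $G(n,p)$ if the probability of every rectangle under a uniform draw from $\mathcal S$ is within $\epsilon$ of its probability under $G(n,p)$.

Except for induced subgraphs, we identify a subgraph $H$ with its set of edges. It has $|H|$ edges, and $V(H)$ is the set of the $v(H)$ vertices they touch. We call $H$ *even* if all its degrees are even, and a *circuit* if it is also nonempty and connected.

For a measure $\nu$, let $\nu(Q)$ denote the integral of $Q$. Norms of functions are taken under the underlying product distribution. For i.i.d. bits of mean $q\le1/2$, a polynomial $P$ of degree at most $j$ satisfies the hypercontractive inequality [15, Theorem 10.21]

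$$\|P\|_6\le(5/q)^{j/2}\|P\|_2. \tag{1}$$

## 3 Large independent sets under limited independence

This section proves our main theorem.

**Theorem 1** *For every $0<\gamma<1/3$ there is a $c>0$ such that the following holds for all large $n$. If $n^{-1+3\gamma}\le p\le1/2$ and $k\le cp^{-1}\ln^2n$, then there is a $(k,p)$-distribution all of whose graphs satisfy $\alpha(G)\ge n^{-\gamma}\sqrt{n/p}$.*

Deleting edges independently lowers the density, preserves $k$-wise independence and does not decrease $\alpha$. We call this *thinning*. By thinning, and halving $c$ at the end, it suffices to treat $p$ a power of $1/2$ and to obtain $\alpha(G)\ge2n^{-\gamma}\sqrt{n/p}$.

Throughout this section and the appendix, $n$ is large in terms of $\gamma$, and we set

$$c=\tfrac19(\gamma/50)^2e^{-1-100/\gamma},\qquad k=\lfloor cp^{-1}\ln^2n\rfloor,\qquad K=9k,$$

$$D=\lceil(\gamma/50)\ln n\rceil,\qquad \Delta=4np,\qquad \theta=e^{15}.$$

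These choices give

$$Kp\le e^{-1-100/\gamma}D^2\le D^2\le\ln^2n. \tag{2}$$

We shall draw a *host* graph of density $2p$, give each of its edges a sign, and keep the negative edges. The independent set is planted through the signs.

### 3.1 Reweighting a distribution

An exponentially small error in the moments can be removed without enlarging the support.

**Lemma 2** *Let $\pi$ be the distribution of finitely many i.i.d. bits of mean $0<q\le1/2$, and let $\eta=\frac19(q/5)^{3k/2}$. Suppose a nonnegative measure $\nu$ satisfies $|\nu(Q)-\pi(Q)|\le\eta\|Q\|_2$ for all $Q$ of degree at most $3k$. Then some distribution on the support of $\nu$ agrees with $\pi$ on every $k$ coordinates.*

**Proof:** Taking $Q=1$ shows that the support is nonempty. If the conclusion fails, the vector of moments of $\pi$ of order at most $k$ lies outside the convex hull of the corresponding vectors of the support points. A separating hyperplane gives a polynomial $P$ of degree at most $k$ that is positive on the support, with $\pi(P)=0$ and $\|P\|_2=1$.

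Let $M=(5/q)^{k/2}$. By (1) and the hypothesis,

$$\nu(P)\le\eta,\qquad \nu(P^2)\ge1-\eta M^2\ge\tfrac12,\qquad \nu(P^3)\le2M^3.$$

The Cauchy–Schwarz inequality gives $\frac14\le\nu(P^2)^2\le\nu(P)\nu(P^3)\le\frac29$, a contradiction. □

Now let $\mu$ be a distribution on $\{-1,1\}^m$, where $m<n^2$. Its density $L$ with respect to the uniform distribution is a multilinear polynomial with constant term $1$. Let $\psi=L^{-1/2}$, taken as a formal power series in $x_1,\dots,x_m$, without using the relations $x_i^2=1$. Let $L_j$ and $\psi_j$ be the homogeneous parts of degree $j$. These are polynomials, so they can be evaluated on the cube.

**Lemma 3** *Suppose $\|L_j\|_2\le e^K\theta^{-j}$ and $\|\psi_j\|_2\le e^K\theta^{-j}$ for $0\le j\le K$. Then every set $\mathcal E$ with $\mu(\mathcal E)\ge1-n^{-2K}$ supports a distribution of $k$-wise independent unbiased signs.*

**Proof:** Put $\Psi=\sum_{j\le3k}\psi_j$, and let $Q$ have degree at most $3k$ and $\|Q\|_2=1$. Since $\Psi^2Q$ has degree at most $K$, it is orthogonal to $L_j$ for $j>K$. Hence, with $\mathbf E$ the uniform expectation,

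$$\mu(\Psi^2Q)=\sum_{h,i\le3k,\ j\le K}\mathbf E(\psi_h\psi_iL_jQ).$$

As $\psi^2L=1$, the terms with $h+i+j\le3k$ sum to $\mathbf E(Q)$. By Hölder's inequality and (1), each other term has absolute value at most

$$\|\psi_h\|_6\|\psi_i\|_6\|L_j\|_6\le e^{3K}(\sqrt{10}/\theta)^{3k}.$$

There are at most $(K+1)^3\le10^{3k}$ terms, so

$$|\mu(\Psi^2Q)-\mathbf E(Q)|\le(100e^{-6})^{3k}\,10^{-3k/2}\le\tfrac1{18}10^{-3k/2}.$$

A function of degree at most $3k$ has at most $n^{6k}$ Fourier coefficients, so its absolute value is at most $n^{3k}$ times its $2$-norm. Since $\|\Psi\|_2\le2e^K$, we get $|\Psi^2Q|\le4e^{2K}n^K$ everywhere. Discarding the points outside $\mathcal E$ therefore changes $\mu(\Psi^2Q)$ by at most $4(e^2/n)^K\le\frac1{18}10^{-3k/2}$. Apply Lemma 2, with $q=1/2$, to the measure $\mathbf 1_{\mathcal E}\Psi^2\mu$. □

### 3.2 Good hosts

Call a subgraph *small* if it has at most $K$ edges. In a *selection* on a graph $F$, each vertex picks at most two of its incident edges, and no edge is picked twice. Let $r_v$ count the edges at $v$ that are picked by their other end. Define $\phi(F)$ to be the maximum of $\prod_v r_v!$ over all selections, and put $\zeta=n^{-\gamma}/(np)$.

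A graph on a subset of $[n]$ is *good* if it has the following four properties.

- **(G1)** All degrees are at most $\Delta$.
- **(G2)** Every small subgraph $F$ has $|F|\le Dv(F)$.
- **(G3)** For all nonempty vertex sets $X,Y$, at most $8np^2|X||Y|+3(|X|+|Y|)\ln n$ vertices have a neighbor in $X$ and a different neighbor in $Y$.
- **(G4)** $\sum_F\phi(F)\zeta^{v(F)}\le e^K$, where $F$ ranges over the small subgraphs, including the empty one.

**Lemma 4** *With probability at least $1-e^{-n/8}$, the graph $G(n,2p)$ has a good induced subgraph on at least $n/4$ vertices.*

**Proof:** This combines first-moment estimates with concentration; see Appendix A. □

### 3.3 Counting circuits

Let $W=\ln^{10}n$. The next lemma gives the vertices of a small subgraph weights that are low enough to control its circuits, but whose product is large enough for (G4) to apply.

**Lemma 5** *Let $F$ be a small subgraph of a good graph. There are weights $b_u\ge\Delta^{-1/2}$, for $u\in V(F)$, such that*

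$$\prod_u b_u^{-2}\le e^{Dv(F)}\phi(F) \tag{3}$$

*and, for every $z\in V(F)$,*

$$\sum_S\ \prod_{u\in S}\frac{b_u}{eW}\le1, \tag{4}$$

*where $S$ ranges over the distinct vertex sets of circuits of $F$ through $z$.*

**Proof:** By (G2) and Hall's theorem, $F$ has an orientation with all out-degrees at most $D$. Let $d_v$ be the in-degree of $v$. Each vertex $u$ picks its two out-neighbors of largest in-degree, or all its out-neighbors if it has fewer than two. Set

$$b_u=\max\Big\{\Delta^{-1/2},\ \prod_{v\text{ picked by }u}d_v^{-1/2}\Big\}\le1.$$

The picked edges form a selection, so $\prod_ub_u^{-2}\le\prod_vd_v^{r_v}\le\prod_vr_v!\,e^{d_v}$. Since $\sum_vd_v\le Dv(F)$, this proves (3). Also, by (G1),

$$b_u\le d_v^{-1/2}\quad\text{if }u\to v,\qquad\quad b_u\le(d_vd_{v'})^{-1/2}+\Delta^{-1/2}\quad\text{if }u\to v,\ u\to v',\ v\ne v'. \tag{5}$$

We prove (4) in three steps.

*Step 1: a matrix bound.* Define matrices $B$ and $C$, indexed by $V(F)$, as follows. Let $B_{uv}=d_v^{-1/2}$ if $u\to v$, and $B_{uv}=0$ otherwise. Let $C_{vv}=0$, and for $v\ne v'$ let

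$$C_{vv'}=\Delta^{-1/2}\,|\{u:u\to v,\ u\to v'\}|.$$

The Cauchy–Schwarz inequality gives $\|Bf\|^2\le D\sum_{u\to v}f_v^2/d_v\le D\|f\|^2$, so $\|B\|\le\sqrt D$.

To bound $\|C\|$, take nonempty sets with $|X|\le|Y|$, and let $N$ count the vertices with an out-neighbor in $X$ and a different one in $Y$. We have $N\le K$ and $N\le\Delta|X|$, in addition to (G3). Thus

$$\begin{aligned}N&\le\min\{K,\,8np^2|X||Y|\}+\min\{\Delta|X|,\,6|Y|\ln n\}\\&\le\big(\sqrt{2Kp}+\sqrt{6\ln n}\big)\sqrt{\Delta|X||Y|}\ \le\ \ln n\,\sqrt{\Delta|X||Y|},\end{aligned}$$

where the last step uses $\sqrt{Kp}\le D$. It follows that

$$\mathbf 1_X^{\mathsf T}C\mathbf 1_Y\le\Delta^{-1/2}D^2N\le\ln^3n\,\sqrt{|X||Y|}.$$

The matrix $C$ is symmetric and nonnegative, so $\|C\|=f^{\mathsf T}Cf$ for some nonnegative unit vector $f$. Order its entries as $f_1\ge f_2\ge\cdots$, append a zero, and write $f=\sum_i(f_i-f_{i+1})\mathbf 1_{[i]}$. Then

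$$\|C\|\le\ln^3n\,\Big(\sum_if_i\big(\sqrt i-\sqrt{i-1}\big)\Big)^2\le\ln^3n\sum_{i\le n}\frac1i.$$

Consequently $T=I+B+B^{\mathsf T}+C$ has norm at most $R=2\ln^4n$.

*Step 2: the total weight of ears.* An *ear* of a set $S\subseteq V(F)$ is a sequence $P=(u_1,\dots,u_i)$ of $i\ge1$ distinct vertices such that $u_0u_1\cdots u_{i+1}$ is a walk in $F$ with distinct edges, for some $u_0,u_{i+1}\in S$. The vertices of $P$ may belong to $S$. Thus an ear of $S$ is also an ear of every superset of $S$. We claim that

$$\sum_{P\text{ an ear of }S,\ |P|=i}\ \ \prod_{u\in P}b_u\le4(D+1)|S|R^{i+1}. \tag{6}$$

Fix one such walk for each ear. Delete its first edge if that edge is directed away from $u_0$, and its last edge if that edge is directed away from $u_{i+1}$. This splits the ears into four classes, and within a class the remaining walk determines the ear. The remaining walk, which may be a single vertex, has both ends in the set $S^+$ consisting of $S$ and its out-neighbors. Each of its edges has its tail at one of the positions $1,\dots,i$.

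Bound the weight at each of these positions according to the number of walk edges directed out of it.

- If there are none, use $b_u\le1$.
- If there is one, (5) bounds $b_u$ by the entry of $B+B^{\mathsf T}$ for that edge.
- If there are two, (5) bounds $b_u$ by a sum of two terms. The first is the product of the entries of $B+B^{\mathsf T}$ for the two edges. The second is the contribution of $u$ to the entry of $C$ that jumps over both edges.

Expand the product and sum over one class. Each resulting term is a different term in the expansion of

$$\sum_{h\le i+1}\mathbf 1_{S^+}^{\mathsf T}(B+B^{\mathsf T}+C)^h\,\mathbf 1_{S^+}\le\mathbf 1_{S^+}^{\mathsf T}T^{i+1}\mathbf 1_{S^+}\le(D+1)|S|R^{i+1}.$$

This proves (6). Now put $y(P)=\prod_{u\in P}(b_u/W)\le1/2$. Since $DR^2=o(W)$, summing (6) over $i$ gives

$$\sum_{P\text{ an ear of }S}y(P)\le|S|/2. \tag{7}$$

*Step 3: from ears to vertex sets.* Mark each nonempty sequence $P$ of distinct vertices independently with probability $y(P)$. Start from $\{z\}$ and repeatedly add the vertices of marked ears of the current set. The result, $\bar S$, is the smallest set that contains $z$ and the vertices of all its own marked ears.

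Let $S=V(H)$ for a circuit $H$ through $z$. If $z\in S'\subsetneq S$, then some edge of $H$ leaves $S'$, and this edge lies on a cycle because $H$ is even. Following the cycle until it first returns to $S'$ gives an ear of $S'$ inside $S\setminus S'$. So $S\setminus\{z\}$ can be partitioned into sequences $P_1,\dots,P_h$, each an ear of the set formed by $z$ and the earlier ones.

If the marked ears of $S$ are exactly $P_1,\dots,P_h$, then $\bar S=S$. By (7) and the inequality $1-y\ge e^{-2y}$ for $0\le y\le1/2$,

$$\Pr(\bar S=S)\ge e^{-|S|}\prod_{i\le h}y(P_i)\ge\prod_{u\in S}\frac{b_u}{eW}.$$

The events $\bar S=S$ are disjoint, and (4) follows. □

We pass from circuits to power series by the following standard result. Give each circuit $H$ of a graph $F$ an indeterminate $w_H$, and define

$$Z_F(w)=\sum_{\mathcal H}\prod_{H\in\mathcal H}w_H,$$

where $\mathcal H$ ranges over the families of vertex-disjoint circuits of $F$, including the empty family.

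**Lemma 6** ([10]; see [7, Theorem 5.4]) *Suppose numbers $\hat w_H\ge0$ satisfy $\sum_{H:\,z\in V(H)}\hat w_He^{v(H)}\le1$ for every vertex $z$. Then the absolute values of the terms of the Taylor series of $\ln Z_F$, evaluated at $\hat w$, sum to at most $\sum_H\hat w_He^{v(H)}\le v(F)$.*

### 3.4 The planting

Let $\Gamma$ be a good graph and let $\rho=32n^{-\gamma}/\sqrt{np}$. Give the vertices independent spins $\sigma_u$, equal to $1$ and $-1$ with probability $\rho/2$ each, and to $0$ otherwise. An edge $uv$ of $\Gamma$ gets the sign $x_{uv}=\sigma_u\sigma_v$ if this is nonzero, and an independent unbiased sign otherwise. No negative edge joins two vertices of spin $1$.

Let $\mu$ be the distribution of the signs, and write $x^H=\prod_{uv\in H}x_{uv}$. The density of $\mu$ is

$$L(x)=\mathbf E_\sigma\prod_{uv\in\Gamma}(1+\sigma_u\sigma_vx_{uv})=\sum_{H\subseteq\Gamma\text{ even}}\rho^{v(H)}x^H.$$

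Splitting each $H$ into components shows that $L$ is $Z_\Gamma$ evaluated at $w_H=\rho^{v(H)}x^H$.

**Lemma 7** *The distribution $\mu$ satisfies the norm bounds in the hypothesis of Lemma 3.*

**Proof:** Let $\beta\in\{1,-1/2\}$ and $j\le K$, and let $g$ be the homogeneous part of $L^\beta$ of degree $j$. Expand $\mathbf E(g^2)$ as a sum over pairs of monomials of $Z_\Gamma^\beta$. Each monomial is a multiset of circuits with $j$ edges in total, counted with multiplicity.

A pair contributes only if it covers every edge an even number of times. In that case the union $F$ of its circuits has at most $j$ edges, so $F$ is small. Moreover, the number $l_u$ of its circuits through a vertex $u\in V(F)$ is at least $2$, because a circuit contains an edge only once. The contribution of the pair is the product of its two coefficients and $\prod_u\rho^{l_u}$.

Fix $F$. Monomials in the circuits of $F$ have the same coefficients in $Z_F^\beta$ as in $Z_\Gamma^\beta$. Take the weights of Lemma 5 and put

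$$A=e^2W(1+\theta)^D,\qquad a_u=b_u/A,\qquad \hat w_H=\theta^{|H|}\prod_{u\in V(H)}a_u.$$

By (G2), the sum of $\theta^{|H|}$ over the circuits of $F$ with a given vertex set $S$ is at most $(1+\theta)^{D|S|}$. Hence (4) gives the hypothesis of Lemma 6. Since $Z_F^\beta=\exp(\beta\ln Z_F)$, the absolute values of the terms of $Z_F^\beta$ at $\hat w$ sum to at most $e^{v(F)}$.

We have $A\le n^{\gamma/3}$, so $\rho\le\Delta^{-1/2}/A\le a_u$. For a contributing pair with union $F$, this gives

$$\prod_u\rho^{l_u}\le\prod_u(\rho/a_u)^2a_u^{l_u}=\theta^{-2j}\prod_u(\rho/a_u)^2\prod_H\hat w_H,$$

where the last product is over the circuits of the pair. By (3), the total contribution of all such pairs is at most

$$\theta^{-2j}e^{2v(F)}\prod_u(\rho/a_u)^2\le\theta^{-2j}\phi(F)\big(e^{D+2}A^2\rho^2\big)^{v(F)}\le\theta^{-2j}\phi(F)\zeta^{v(F)}.$$

The last step uses $1024\,e^{D+2}A^2\le n^\gamma$. Summing over $F$ and applying (G4) yields $\|g\|_2^2\le e^K\theta^{-2j}$. □

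**Proof of Theorem 1:** We first find a $(k,2p)$-distribution of hosts, each of which has a good induced subgraph on at least $n/4$ vertices. If $2p=1$, the complete graph will do, by Lemma 4. Otherwise $2p\le1/2$. Let $\pi$ be the law of $G(n,2p)$ and let $\nu$ be its restriction to such hosts. Lemma 4 and the Cauchy–Schwarz inequality give $|\nu(Q)-\pi(Q)|\le e^{-n/16}\|Q\|_2$ for every $Q$. Since $k\ln n=o(n)$, Lemma 2 supplies the distribution.

For each host, fix such a subgraph $\Gamma$. Let $\mathcal E$ be the set of signings of $\Gamma$ in which some set of at least $\rho n/16$ vertices of $\Gamma$ spans no negative edge. The expected number of vertices of spin $1$ is at least $\rho n/8$. Also $\rho n\ge32n^{\gamma/2}/p$. The Chernoff bound and (2) therefore give

$$1-\mu(\mathcal E)\le e^{-\rho n/64}\le n^{-2K}.$$

By Lemmas 3 and 7, $\mathcal E$ supports $k$-wise independent unbiased signs. Use these on $\Gamma$, use independent unbiased signs on the rest of the host, and let $G$ consist of the negative edges.

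Any $i\le k$ given pairs are all edges of $G$ with probability $(2p)^i2^{-i}=p^i$, so we have a $(k,p)$-distribution. Since $\Gamma$ is induced, every outcome satisfies $\alpha(G)\ge\rho n/16=2n^{-\gamma}\sqrt{n/p}$. □

**Corollary 8** *Under the hypotheses of Theorem 1, suppose a polynomial of degree at most $k$ in the edge variables is at least $1$ on every graph with $\alpha(G)\ge n^{-\gamma}\sqrt{n/p}$. Then its mean under $G(n,p)$ is at least $1$.*

**Proof:** It has the same mean under the distribution of Theorem 1. □

## 4 Forcing Ramsey-type graphs

Limited independence approximates rectangles of every dimension. The following form is a special case of [3, Lemma 15], which comes from [4] and builds on [6].

**Lemma 9** *A $(k,p)$-distribution gives every rectangle its $G(n,p)$ probability to within $2^{-k}+e^{1-k/(2e)}$. For large $k$ this is at most $e^{-k/6}$.*

If $p$ is rational, the $(k,p)$-distributions supported within a given family of graphs form a rational polytope. When it is nonempty, it contains the uniform distribution on a finite multiset. So, for large $k$, a $(k,p)$-distribution yields an $e^{-k/6}$-approximation within its support.

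We can now describe the guarantee at each level of accuracy. Parts (i) and (iii) below are the standard eigenvalue and union bounds (compare [2, 3]). Their proofs apply equally to $(k,p)$-distributions, and show that Theorem 1 is tight.

**Theorem 10** *For $0<\gamma<1/3$ there are $c_0,c_1>0$ such that the following hold for large $n$ and rational $p\in[n^{-1+3\gamma},1/2]$.*

*(i) If $\epsilon\le n^{-c_1}$, all but an $O(1/n)$ fraction of any $\epsilon$-approximation of $G(n,p)$ has $\alpha(G)\le n^{\gamma}\sqrt{n/p}$.*

*(ii) If $\epsilon\ge\exp(-c_0p^{-1}\ln^2n)$, some $\epsilon$-approximation consists entirely of graphs with $\alpha(G)\ge n^{-\gamma}\sqrt{n/p}$.*

*(iii) If $\epsilon\le\exp(-4p^{-1}\ln^2n)$, all but an $\exp(-\Omega(p^{-1}\ln^2n))$ fraction of any $\epsilon$-approximation has $\alpha(G)\le3p^{-1}\ln n$.*

**Proof:** For (i), fix an even $h>4/\gamma$ and take $c_1=h+1$. Let $M$ be the adjacency matrix with $p$ subtracted from each off-diagonal entry. Under $G(n,p)$, a closed walk contributes to $\mathbf E(\operatorname{tr}M^h)$ only if it repeats every edge it uses. Such a walk has $i\le h/2$ distinct edges and at most $i+1$ vertices, and contributes at most $p^i$. Hence $\mathbf E(\operatorname{tr}M^h)=O(n(np)^{h/2})$.

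Passing to the approximation changes this expectation by at most $(2n)^h\epsilon\le1$. By Markov's inequality, $\|M\|\le n^{2/h}\sqrt{np}$ except with probability $O(1/n)$. Testing $M$ on the indicator of an independent set gives $\|M\|\ge p(\alpha(G)-1)$, which proves (i).

Part (ii) follows from Theorem 1 and Lemma 9. For (iii), the expected number of independent sets of size $h=\lceil3p^{-1}\ln n\rceil$ is at most

$$n^h\big(e^{-ph(h-1)/2}+\epsilon\big)=\exp(-\Omega(p^{-1}\ln^2n)).\qquad\square$$

Say that error $\epsilon$ *forces* $(s,t,n)$-graphs if, for some rational $p\in(0,1)$, every $\epsilon$-approximation of $G(n,p)$ contains one. Let $\lambda(s,t,n)$ be the infimum of $\ln(1/\epsilon)$ over such $\epsilon$. This measures the cost of a direct search, since an $\epsilon$-approximation has at least $1/(2\epsilon)$ points when no single graph has $G(n,p)$ probability above $\epsilon$.

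**Theorem 11** *Fix $0<\gamma<1/3$ and let $n$ be large.*

*(i) If $2\log_2n\le t\le n^{1/2-\gamma}$, then $\lambda(t,t,n)=\Theta(\log^2n)$.*

*(ii) Fix $s\ge2$ and let $\kappa=(2s+2)/(s^2+s+2)$. If $6n^\kappa\ln n\le t\le n^{(1+\kappa)/2-\gamma}$, then*

$$\Omega(n^\kappa)\le\lambda(s,t,n)\le8n^\kappa\ln^2n.$$

The proof of (ii) uses two published results.

- For fixed $s$ and $p\le1/2$, the probability that $G(n,p)$ has no $K_{s+1}$ is $\exp(-\Theta(\min_{2\le i\le s+1}n^ip^{\binom i2}))$ [9, Theorem 3.9].
- If every nonempty parity of some random bits has bias at most $w^{-O(w\log(1/\delta))}$, then every DNF of width $w$ is satisfied with probability within $\delta$ of its probability under uniform bits [5].

**Proof:** For the upper bound in (i), take $p=1/2$, $h=\lfloor2\log_2n\rfloor+1$ and $\epsilon=n^{-h}$. The expected number of cliques and independent sets of size $h$ is at most $2\binom nh(2^{-\binom h2}+\epsilon)<1$. For the lower bound, complementation lets us assume $p\le1/2$. Apply Theorem 1 at density $1/2$, thin to density $p$, and use Lemma 9.

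For (ii), note that $\kappa$ solves $s+1-\kappa\binom{s+1}2=\kappa$. The function $i-\kappa\binom i2$ is concave and $\kappa<1$, so its minimum over $2\le i\le s+1$ is $\kappa$. Thus

$$\Pr(G(n,p)\text{ has no }K_{s+1})=\exp(-\Theta(n^\kappa))\qquad\text{when }p=\Theta(n^{-\kappa}). \tag{8}$$

The lower bound has two cases. If $p\ge n^{-\kappa}$, condition $G(n,p)$ on containing $K_{s+1}$. By (8) and monotonicity, this is an $\exp(-\Omega(n^\kappa))$-approximation, and it contains no $(s,t,n)$-graph. If $p<n^{-\kappa}$, apply Theorem 1 at density $n^{-\kappa}$, with a parameter smaller than $\min\{\gamma,(1-\kappa)/3\}$, and thin to density $p$. Lemma 9 gives an $\exp(-\Omega(n^\kappa\ln^2n))$-approximation in which every graph has $\alpha(G)>t$.

For the upper bound, choose an integer $b$ with $p=2^{-b}\in(n^{-\kappa}/2,\,n^{-\kappa}]$. Put $\epsilon=\exp(-4p^{-1}\ln^2n)$, and draw $G$ from any $\epsilon$-approximation $\mathcal S$. Encode each pair of vertices independently by $b$ bits: all ones if the pair is an edge, and a uniformly random other string if it is not. The same encoding applied to $G(n,p)$ would give uniform bits.

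Consider a parity that involves the blocks of a nonempty set $J$ of pairs. Writing $G_{uv}$ for the edge indicator, its conditional expectation given $G$ is

$$\pm\prod_{uv\in J}\frac{G_{uv}-p}{1-p}.$$

This has mean zero under $G(n,p)$, so its mean over $\mathcal S$ has absolute value at most $2^{|J|}\epsilon$. On the other hand, the absolute value of the product is a convex combination of indicators of rectangles. Its mean over $\mathcal S$ is therefore at most $(2p)^{|J|}+\epsilon\le2^{-|J|}+\epsilon$. Together these bounds show that the bias is at most $2\sqrt\epsilon$.

Containing $K_{s+1}$ is a DNF of width $O(\log n)$ in these bits. By [5], its probability is preserved to within $\exp(-\Omega(n^\kappa\log n/\log\log n))$. By (8), an $\exp(-O(n^\kappa))$ fraction of $\mathcal S$ has no $K_{s+1}$. By Theorem 10(iii), applied with parameter $(1-\kappa)/4$, only an $\exp(-\Omega(n^\kappa\ln^2n))$ fraction has $\alpha(G)>6n^\kappa\ln n$. Hence $\mathcal S$ contains an $(s,t,n)$-graph. □

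The lower bounds persist if, as in [3], the edges are obtained by thresholding symbols from $\{0,\dots,m-1\}$, even when all combinatorial rectangles over that alphabet must be approximated. To see this, replace each edge or non-edge by an independent uniform symbol from the appropriate side of the threshold. This preserves both $k$-wise independence and total variation distance, and the bound of Lemma 9 holds for combinatorial rectangles as well.

## A Proof of Lemma 4

We first show that $G(n,2p)$ itself is good with probability $1-o(1)$.

**(G1).** The Chernoff bound gives failure probability at most $ne^{-2np/3}=o(1)$.

**(G2).** If this fails, then for some $1\le h\le K/D$ there are $h$ vertices that span at least $Dh$ edges. By (2), $ehp/D\le e^{-100/\gamma}$ for every such $h$. The failure probability is therefore at most

$$\sum_h n^h(ehp/D)^{Dh}\le\sum_{h\ge1}n^{-h}=o(1).$$

**(G3).** Fix $X$ and $Y$. The vertices outside $X\cup Y$ qualify independently, each with probability at most $4p^2|X||Y|$. Their number $N$ thus satisfies $\mathbf E(e^N)\le\exp(8np^2|X||Y|)$, and so

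$$\Pr\big(N\ge8np^2|X||Y|+2(|X|+|Y|)\ln n\big)\le n^{-2(|X|+|Y|)}.$$

These probabilities sum to $o(1)$ over all nonempty $X,Y$. The vertices inside $X\cup Y$ add at most $|X|+|Y|$ to the count.

**(G4).** Fix a set of $h\le2K$ vertices. We bound the expectation of $\sum\phi(F)$ over the small subgraphs with this vertex set, by choosing first a selection and then the remaining edges.

Give each vertex two slots. A selection with $i$ edges is described by choosing $i$ of the $2h$ slots and assigning a vertex to each. The sum of $\prod_vr_v!$ over all assignments is $h(h+1)\cdots(h+i-1)\le(3h)^i$. The $i$ edges of a selection are distinct, so they are present with probability $(2p)^i$. Selections therefore contribute a factor of at most

$$\sum_i\binom{2h}i(6hp)^i=(1+6hp)^{2h}\le(1+12D^2)^{2h}.$$

Since $i!\le K^i$ for $i\le K$, the remaining edges contribute a factor of at most

$$\sum_{i\le K}\frac{(ph^2)^i}{i!}\le\sum_i\frac{(pKh^2)^i}{(i!)^2}\le e^{2h\sqrt{pK}}\le e^{2Dh}.$$

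The product of these two factors is at most $n^{\gamma h}$. Hence the sum in (G4) has expectation at most $\sum_h(n^{1+\gamma}\zeta)^h/h!=e^{1/p}=o(e^K)$, and Markov's inequality applies.

Finally, let $U$ be the largest number of vertices in a good induced subgraph of $G(n,2p)$. We have shown that $\mathbf E(U)\ge n/2$. Induced subgraphs of good graphs are good, so changing the edges at one vertex changes $U$ by at most $1$. Expose the graph one vertex at a time. The bounded differences inequality gives $\Pr(U<n/4)\le e^{-n/8}$. □
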